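# On Zero-Error Source Coding with Feedback: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bakshi and Effros showed that a finite-alphabet memoryless source $X$ can be conveyed without error to a receiver that observes $Y$ whenever the average forward rate is at least $H(X|Y)$ and the forward and feedback rates add up to at least the optimal zero-error rate without feedback. We give a short proof that uses only the weak law of large numbers and the union bound. The receiver checks its guess against its own list of possible source sequences, and the theorem follows by counting that list. A second count gives their result for cycle-free distributions, with one bit of feedback per block. A third gives a single-letter achievable region that contains theirs and is larger for some sources.

## I. INTRODUCTION

A receiver with side information can often guess a source sequence well before it can be certain of it. When no errors are allowed, certainty has to be paid for in rate. A feedback link lets the receiver bear that cost in place of the transmitter.

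We study this effect for two terminals. Terminal $\mathcal{E}_x$ observes a source $X$, and terminal $\mathcal{E}_y$ observes $Y$ and must recover $X$. The pair is memoryless and has finite alphabets. The forward link carries rate $R_X$ and the feedback link carries rate $R_Y$.

If a vanishing error probability is acceptable, the forward rate $H(X|Y)$ suffices without feedback [2]. For zero error without feedback, the optimal rate $H_Z(X|Y)$ can be larger. It is described by colorings of graph powers [3], [4], [5]; see [6] for a recent account. The main theorem of Bakshi and Effros [1, Theorem 1] says that the whole difference can be moved to the feedback link: all nonnegative rates with

$$R_X \ge H(X|Y), \qquad R_X+R_Y \ge H_Z(X|Y)$$

lie in the zero-error rate region.

Their proof, the only earlier one we know, has two stages. The first reaches the sum rate $H(X)$. It bins the typical set, has the receiver return the position of a jointly typical guess within its bin, and relies on the Slepian-Wolf error analysis and an estimate of the bin sizes. The second stage takes a low-entropy coloring from the theorem of Alon and Orlitsky [4] and applies the first stage to the source of colors. Cycle-free distributions are treated separately, with a five-message protocol and an induction on type classes.

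We keep the guess-and-confirm exchange of [1] and change what it verifies. In [1], the bin and the position must identify a sequence, or its color, on their own. Here the messages need only single out the guess among the sequences that the receiver considers possible, and the receiver can test this for itself. One stage then suffices. The proof of the main theorem needs no coloring theorem, auxiliary source, joint typicality or control of bin sizes, and it does not quote the Slepian-Wolf theorem. The same three-message protocol covers the cycle-free case.

The individual ingredients are classical. Random binning in the form used here is due to Cover [7], and hashing against the receiver's set of possibilities is central to Orlitsky's work on interactive communication [8], [9]. Accepting a candidate only when no other is possible is the zero-undetected-error rule of channel coding [10]. In that setting, cycle-free channels were treated by Pinsker and Sheverdyaev [11], and the factorization that we use for them is due to Csiszár and Narayan [12]; see [14, Section II].

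Section II fixes the model. Section III contains the one coding argument of the paper, Lemma 1, and deduces the main theorem from it. It also proves the other two theorems of [1], under the same numbers. Section IV gives the single-letter region and two examples.

## II. PRELIMINARIES

The pairs $(X_1,Y_1),(X_2,Y_2),\ldots$ are i.i.d. with probability mass function $p$ on a finite set $\mathcal{X}\times\mathcal{Y}$. We also write $p$ for the joint and conditional probabilities of sequences. Sequences $\mathbf{x}\in\mathcal{X}^n$ and $\mathbf{y}\in\mathcal{Y}^n$ are *compatible* if $p(\mathbf{x},\mathbf{y})>0$. Logarithms are binary. The length of a binary string $s$ is $l(s)$, and $s\cdot t$ denotes concatenation.

In a code of block length $n$, the terminals alternate for a fixed number of binary messages, starting with $\mathcal{E}_x$. Each message is a function of its sender's sequence and the earlier messages. Messages are self-delimiting, meaning that each lies in a prefix-free set determined by the earlier messages. The code is *zero-error* if $\mathcal{E}_y$ recovers $\mathbf{x}$ from $\mathbf{y}$ and the messages for every compatible pair. These are the conventions used in the proofs of [1]. If correct decoding is instead demanded on all pairs, the proofs of Lemma 1 and Theorem 1 hold unchanged once every pair is declared compatible.

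The rates $R_X$ and $R_Y$ of a code are the expected numbers of bits sent by $\mathcal{E}_x$ and $\mathcal{E}_y$, divided by $n$. The region $\mathcal{R}_Z(X,Y)$ is the closure of the set of rate pairs of zero-error codes. All rate pairs below are nonnegative. A *one-way* code has a single message, and $H_Z(X|Y)$ is the infimum of $R_X$ over one-way zero-error codes.

Given a set $T_n\subseteq\mathcal{X}^n$, the receiver's *list* is

$$L(\mathbf{y})=\{\mathbf{x}\in T_n:\ \mathbf{x}\text{ is compatible with }\mathbf{y}\}.$$

Call $R$ a *list rate* if, for every $\epsilon>0$, sets $T_n$ can be chosen so that

$$\Pr\left[X^n\in T_n \text{ and } |L(Y^n)|\le 2^{n(R+\epsilon)}\right]\to 1 \tag{1}$$

along some sequence of block lengths $n\to\infty$.

## III. RESULTS

We first show that the sum rate need only pay for the size of the list.

*Lemma 1:* If $R$ is a list rate, then

$$\mathcal{R}_Z(X,Y)\supseteq\{(R_X,R_Y): R_X\ge H(X|Y),\ R_X+R_Y\ge R\}.$$

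*Proof:* Fix such a pair $(R_X,R_Y)$, a number $\epsilon>0$, and sets $T_n$ satisfying (1). Let $a=\lceil n(R_X+2\epsilon)\rceil$ and $b=\lceil nR_Y\rceil$. Place each sequence of $\mathcal{X}^n$ in a cell of a table with $2^a$ rows and $2^b$ columns. A cell may hold many sequences. On observing $\mathbf{x}$ and $\mathbf{y}$, the terminals act as follows.

1. $\mathcal{E}_x$ sends the row of $\mathbf{x}$, using $a$ bits.
2. Among the members of $L(\mathbf{y})$ in that row, $\mathcal{E}_y$ picks the first $\widehat{\mathbf{x}}$ that maximizes $p(\widehat{\mathbf{x}},\mathbf{y})$. If $\widehat{\mathbf{x}}$ exists and is the only member of $L(\mathbf{y})$ in its cell, $\mathcal{E}_y$ sends $1$ followed by the column of $\widehat{\mathbf{x}}$. Otherwise it sends $b+1$ zeros.
3. If $\mathbf{x}\in T_n$ and the reply is $1$ followed by the column of $\mathbf{x}$, then $\mathcal{E}_x$ sends $1$. Otherwise it sends $0\cdot\mathbf{x}$, writing $\mathbf{x}$ in $\lceil n\log|\mathcal{X}|\rceil$ bits.

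This code is zero-error for every table. Indeed, if the pair is compatible and the last message is $1$, then $\mathbf{x}$ is a member of $L(\mathbf{y})$ in the cell of $\widehat{\mathbf{x}}$, so $\mathbf{x}=\widehat{\mathbf{x}}$. Otherwise $\mathbf{x}$ is sent in full. If this happens with probability $\delta_n$, the rates are

$$\left(\frac{a+1+\delta_n\lceil n\log|\mathcal{X}|\rceil}{n},\ \frac{b+1}{n}\right). \tag{2}$$

Now choose the cells independently and uniformly at random. Call $(\mathbf{x},\mathbf{y})$ *good* if

$$\mathbf{x}\in L(\mathbf{y}),\qquad |L(\mathbf{y})|\le 2^{n(R+\epsilon)},\qquad p(\mathbf{x}|\mathbf{y})\ge 2^{-n(R_X+\epsilon)}.$$

By (1) and the weak law of large numbers for $-\sum_i\log p(X_i|Y_i)$, the pair $(X^n,Y^n)$ is good with probability tending to $1$.

For a good pair, at most $2^{n(R_X+\epsilon)}$ sequences are at least as likely as $\mathbf{x}$ given $\mathbf{y}$. The last message is $1$ unless another of these sequences falls in the row of $\mathbf{x}$, or another member of $L(\mathbf{y})$ falls in its cell. By the union bound, this has probability at most

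$$2^{n(R_X+\epsilon)}\,2^{-a}+2^{n(R+\epsilon)}\,2^{-a-b}\le 2^{1-n\epsilon}.$$

Thus the average of $\delta_n$ over tables tends to $0$, and we can fix tables with $\delta_n\to0$. The rates (2) then tend to $(R_X+2\epsilon,R_Y)$. Let $\epsilon\to0$. ∎

The main theorem now amounts to counting short binary strings.

*Theorem 1:* For every $p$,

$$\mathcal{R}_Z(X,Y)\supseteq\{(R_X,R_Y): R_X\ge H(X|Y),\ R_X+R_Y\ge H_Z(X|Y)\}.$$

*Proof:* By Lemma 1, it suffices to show that $R=H_Z(X|Y)$ is a list rate. Given $\epsilon>0$, take a one-way zero-error code of rate less than $R+\epsilon$. For $n$ a multiple of its block length, let $c(\mathbf{x})$ be the concatenation of the codewords of the blocks of $\mathbf{x}$, and put

$$T_n=\{\mathbf{x}: l(c(\mathbf{x}))\le n(R+\epsilon)-1\}.$$

The weak law of large numbers gives $\Pr[X^n\in T_n]\to1$. Every $\mathbf{x}\in L(\mathbf{y})$ can be decoded from $c(\mathbf{x})$ and $\mathbf{y}$, so $c$ is one-to-one on $L(\mathbf{y})$. Fewer than $2^{n(R+\epsilon)}$ binary strings have length at most $n(R+\epsilon)-1$, so (1) holds. ∎

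The next two theorems determine the region exactly for two classes of sources. Their converses use the fact that the expected length of a random binary string from a prefix-free set is at least its entropy [15, Chapter 5].

Consider a zero-error code and condition on $Y^n=\mathbf{y}$. The feedback is then determined by the forward messages, so the concatenated forward messages range over a prefix-free set. They also determine $X^n$, so their expected length is at least $H(X^n|Y^n=\mathbf{y})$. Averaging over $\mathbf{y}$ gives the cutset bound

$$R_X\ge H(X|Y). \tag{3}$$

*Theorem 2:* If $p(x,y)>0$ for all $(x,y)\in\mathcal{X}\times\mathcal{Y}$, then

$$\mathcal{R}_Z(X,Y)=\{(R_X,R_Y): R_X\ge H(X|Y),\ R_X+R_Y\ge H(X)\}.$$

*Proof:* Huffman coding of long blocks shows that $H_Z(X|Y)\le H(X)$, so Theorem 1 gives achievability.

For the converse we follow the rectangle argument of [1]. If $(\mathbf{x},\mathbf{y})$ and $(\mathbf{x}',\mathbf{y}')$ produce the same messages, then so does $(\mathbf{x}',\mathbf{y})$, by induction on the messages. Both $\mathbf{x}$ and $\mathbf{x}'$ are compatible with $\mathbf{y}$, so zero error forces $\mathbf{x}=\mathbf{x}'$. Hence the concatenation of all messages determines $X^n$. It ranges over a prefix-free set, so $n(R_X+R_Y)\ge nH(X)$. The other inequality is (3). ∎

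Let $G(p)$ be the bipartite graph with parts $\mathcal{X}$ and $\mathcal{Y}$ whose edges are the pairs with $p(x,y)>0$. As in [1], $p$ is *cycle-free* if $G(p)$ is a forest. Following [12], say that $p$ *factors* if there are real functions $\alpha$ and $\beta$ with

$$-\log p(x|y)=\alpha(x)+\beta(y)\quad\text{on every edge of } G(p). \tag{4}$$

*Theorem 3:* If $p$ is cycle-free, or more generally if $p$ factors, then

$$\mathcal{R}_Z(X,Y)=\{(R_X,R_Y): R_X\ge H(X|Y),\ R_Y\ge0\}.$$

*Proof:* A cycle-free $p$ factors: give one vertex of each tree the value $0$, and solve (4) edge by edge moving away from it.

By Lemma 1 and (3), it remains to show that (4) makes $H(X|Y)$ a list rate. Note that $\mathbf{E}\alpha(X)+\mathbf{E}\beta(Y)=H(X|Y)$. Consider the conditions

$$\frac1n\sum_{i}\alpha(x_i)\le \mathbf{E}\alpha(X)+\frac\epsilon2,\qquad \frac1n\sum_{i}\beta(y_i)\le \mathbf{E}\beta(Y)+\frac\epsilon2.$$

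Both hold for $(X^n,Y^n)$ with probability tending to $1$. Let $T_n$ be defined by the first. If $\mathbf{y}$ satisfies the second, then (4) gives $p(\mathbf{x}|\mathbf{y})\ge2^{-n(H(X|Y)+\epsilon)}$ for every $\mathbf{x}\in L(\mathbf{y})$. Hence $|L(\mathbf{y})|\le2^{n(H(X|Y)+\epsilon)}$. ∎

When $R_Y=0$, the table in Lemma 1 has one column. For the sources of Theorem 3, a single feedback bit per block therefore suffices to approach the forward rate $H(X|Y)$.

## IV. DISCUSSION

In the proof of Theorem 1, the one-way code is never transmitted. It serves only to bound the list, so any better bound enlarges the region. Define

$$H^*=\max_q H_q(X|Y),$$

where $q$ ranges over the distributions on $\mathcal{X}\times\mathcal{Y}$ that have the same marginals as $p$ and vanish wherever $p$ does. Lemma 2 in the Appendix shows that $H^*$ is a list rate and that $H^*\le H_Z(X|Y)$. Thus Theorem 1 remains true with the single-letter quantity $H^*$ in place of $H_Z(X|Y)$. This is the source coding counterpart of a known lower bound on zero-undetected-error capacity [12], [13], stated in [14, Eq. (9)].

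The first example shows that a graph with cycles need not require a separate argument.

*Example 1 (Erasure Channels):* Let $X$ be a uniform bit. Let $Y=X$ with probability $1-\theta$, and otherwise let $Y$ be one of finitely many erasure symbols, all choices being independent of $X$. On the edges of $G(p)$, the value $p(x|y)$ is $1$ or $1/2$ and depends only on $y$. So (4) holds with $\alpha=0$, and the region is $\{R_X\ge\theta,\ R_Y\ge0\}$. This covers Examples 1 and 3 of [1], the latter without the reduction in [1, Lemma 3].

The second example shows that Lemma 1 can give strictly more than Theorem 1.

*Example 2 (Ternary Typewriter Channel):* Let $X$ be uniform on $\{0,1,2\}$ and let $Y=X+N \bmod 3$, where $N$ is an independent Bernoulli$(\theta)$ variable and $0<\theta<1$. Any two source sequences are compatible with a common $\mathbf{y}$. Every one-way zero-error code is therefore one-to-one, and $H_Z(X|Y)=\log3$. However, each $\mathbf{y}$ is compatible with only $2^n$ sequences, so $1$ is a list rate with $T_n=\mathcal{X}^n$. Hence $\mathcal{R}_Z(X,Y)$ contains all pairs with $R_X\ge H(N)$ and $R_X+R_Y\ge1$.

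## APPENDIX

The following lemma is used only in Section IV.

*Lemma 2:* $H^*$ is a list rate, and $H^*\le H_Z(X|Y)$.

*Proof:* For $\eta\ge0$, let $\mathcal{Q}_\eta$ be the set of distributions that vanish wherever $p$ does and whose marginals are entrywise within $\eta$ of the marginals $p_X$ and $p_Y$. These compact sets decrease to $\mathcal{Q}_0$ as $\eta\to0$, and $H_q(X|Y)$ is continuous in $q$. Given $\epsilon>0$, we can therefore fix $\eta>0$ such that $H_q(X|Y)\le H^*+\epsilon$ on $\mathcal{Q}_\eta$.

Let $T_n$ consist of the sequences whose empirical distribution is within $\eta$ of $p_X$. Suppose that the empirical distribution of $\mathbf{y}$ is within $\eta$ of $p_Y$ and that $L(\mathbf{y})$ is nonempty. Draw $U^n$ uniformly from $L(\mathbf{y})$, and independently draw $J$ uniformly from $\{1,\ldots,n\}$. The distribution of $(U_J,y_J)$ lies in $\mathcal{Q}_\eta$, so

$$\log|L(\mathbf{y})|=H(U^n)\le nH(U_J|J)\le nH(U_J|y_J)\le n(H^*+\epsilon).$$

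The weak law of large numbers now gives (1) with $R=H^*$.

Finally, a one-way zero-error code for $p$ is also zero-error for each $q\in\mathcal{Q}_0$, and it has the same rate because $q_X=p_X$. Applying (3) to $q$ shows that this rate is at least $H_q(X|Y)$. ∎

## REFERENCES

[1] M. Bakshi and M. Effros. On zero-error source coding with feedback. *IEEE International Symposium on Information Theory*, 2010. arXiv:1001.2547.

[2] D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19:471–480, 1973.

[3] H. Witsenhausen. The zero-error side information problem and chromatic numbers. *IEEE Transactions on Information Theory*, 22:592–593, 1976.

[4] N. Alon and A. Orlitsky. Source coding and graph entropies. *IEEE Transactions on Information Theory*, 42:1329–1339, 1996.

[5] P. Koulgi, E. Tuncel, S. Regunathan, and K. Rose. On zero-error source coding with decoder side information. *IEEE Transactions on Information Theory*, 49:99–111, 2003.

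[6] N. Charpenay, M. Le Treust, and A. Roumy. On the additivity of optimal rates for independent zero-error source and channel problems. arXiv:2407.02281.

[7] T. M. Cover. A proof of the data compression theorem of Slepian and Wolf for ergodic sources. *IEEE Transactions on Information Theory*, 21:226–228, 1975.

[8] A. Orlitsky. Worst-case interactive communication I: Two messages are almost optimal. *IEEE Transactions on Information Theory*, 36:1111–1126, 1990.

[9] A. Orlitsky. Average-case interactive communication. *IEEE Transactions on Information Theory*, 38:1534–1547, 1992.

[10] G. D. Forney, Jr. Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Transactions on Information Theory*, 14:206–220, 1968.

[11] M. S. Pinsker and A. Yu. Sheverdyaev. Transmission capacity with zero error and erasure. *Problemy Peredachi Informatsii*, 6(1):20–24, 1970.

[12] I. Csiszár and P. Narayan. Channel capacity for a given decoding metric. *IEEE Transactions on Information Theory*, 41:35–43, 1995.

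[13] R. Ahlswede, N. Cai, and Z. Zhang. Erasure, list, and detection zero-error capacities for low noise and a relation to identification. *IEEE Transactions on Information Theory*, 42:55–62, 1996.

[14] C. Bunte, A. Lapidoth, and A. Samorodnitsky. The zero-undetected-error capacity approaches the Sperner capacity. arXiv:1309.4930.

[15] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.
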